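# The Hedge Algorithm on a Continuum from One Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the $O(\sqrt{t\log t})$ regret bound of Krichene, Balandat, Tomlin and Bayen for the Hedge algorithm with Lipschitz losses on a uniformly fat set. We give a short, self-contained proof in which one variance bound controls both the loss in each round and the change of learning rate. The rates need not be monotone. This matters because the original proof requires non-increasing rates, while its theorem prescribes the non-monotone rates $\theta t^{-\alpha}\sqrt{\log t}$. For these rates we prove the published inequality, with its constants, at all times when $\alpha\ge1/3$, and at all large times for every $\alpha\in[0,1)$. Finally, we show that the inequality can fail for small $\alpha$, but never by more than a factor of two.

## 1. Introduction

We study online optimization on a compact set $S\subset\mathbb R^n$ of positive Lebesgue measure, with diameter $D(S)$ and uniform probability measure $\mu$. In round $\tau$, a learner picks a distribution $x^{(\tau)}$ on $S$ and then sees an $\mathrm L$-Lipschitz loss $\ell^{(\tau)}:S\to[0,M]$. With $L^{(t)}=\sum_{\tau=1}^t\ell^{(\tau)}$ and $L^{(0)}=0$, the regret is

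$$R^{(t)}=\sum_{\tau=1}^t\mathbb E_{x^{(\tau)}}[\ell^{(\tau)}]-\min_S L^{(t)}.$$

The Hedge algorithm (Littlestone & Warmuth, 1989; Freund & Schapire, 1997) with learning rates $\eta_\tau\ge0$ plays

$$x^{(\tau)}(ds)\propto e^{-\eta_\tau L^{(\tau-1)}(s)}\,\mu(ds).\tag{1}$$

Maillard & Munos (2010) obtain regret of order $\sqrt{nt}$, up to logarithmic factors, for adversarial Lipschitz losses. Krichene et al. (2015) treat sets that are *$v$-uniformly fat*: every point of $S$ lies in a convex set $K\subseteq S$ with $\mu(K)\ge v>0$. Their main result, Theorem 2 of that paper, states that the rates

$$\eta_\tau=\theta\,\tau^{-\alpha}\sqrt{\log\tau},\qquad\theta>0,\quad\alpha\in[0,1),\tag{2}$$

guarantee

$$\frac{R^{(t)}}t\le B_t:=\frac{M^2\theta}{8(1-\alpha)}\frac{\sqrt{\log t}}{t^\alpha}+\frac{\mathrm LD(S)}t+\frac{n\log t+\log\frac1v}{\theta\,t^{1-\alpha}\sqrt{\log t}}.\tag{3}$$

Here $t\ge2$, so that $B_t$ is defined. The choice $\alpha=1/2$ gives $R^{(t)}=O(\sqrt{t\log t})$.

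Earlier proofs use two separate analytic arguments, one for the loss in a round and one for the change of rate. Krichene et al. use the lemma of Hoeffding (1963) for the first and a Kullback–Leibler computation for the second. They also give a dual averaging proof with a larger constant, an approach continued by Balandat et al. (2016) and Héliou et al. (2020). The shortest earlier route we know is to transfer to $S$ the argument of Chernov & Zhdanov (2010) and Chernov (2010), which alternates Hoeffding's lemma with Jensen's inequality. See also Györfi & Ottucsák (2007) and Kalnishkin & Vyugin (2008).

We observe that the second argument is unnecessary. The variance computation behind Hoeffding's lemma already compares any two rates, in either order. It therefore handles both steps and removes the monotonicity hypothesis (Table 1). The computation itself is known: it is a form of Herbst's argument, and follows from the free-energy identities in Maurer (2012, Section 2). We keep the standard log-partition potential, and the homothety of Blum & Kalai (1999) as applied by Krichene et al.

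| Proof | Loss in one round | Change of rate | Rates covered |
|---|---|---|---|
| Krichene et al., §§2–3 | Hoeffding's lemma | Kullback–Leibler identity | non-increasing |
| Krichene et al., §4 | Pinsker's inequality, duality | convexity of the conjugate | non-increasing |
| Chernov & Zhdanov | Hoeffding's lemma | Jensen's inequality | non-increasing |
| This paper | Lemma 1 | Lemma 1 | arbitrary |

*Table 1. Analytic ingredients of the proofs.*

The last column affects the theorem itself. The rates (2) start at $\eta_1=0$ and increase until $\tau\approx e^{1/(2\alpha)}$, or forever if $\alpha=0$. The published proof thus uses a hypothesis that its rates do not satisfy. In fact (3) is false for some parameters, so it cannot be proved without qualification.

Section 2 bounds the learner's loss for arbitrary rates. Section 3 completes the proof on uniformly fat sets and specializes it to (2). Section 4, which the main proof does not need, gives the counterexample and a corrected bound valid for all parameters.

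## 2. A General Bound for Arbitrary Learning Rates

For a probability measure $P$ and a bounded measurable function $f$, let

$$\xi_P(\eta,f)=-\frac1\eta\log\mathbb E_P[e^{-\eta f}]\quad(\eta>0),\qquad\xi_P(0,f)=\mathbb E_P[f].$$

We write $\xi=\xi_\mu$ and $z_+=\max(z,0)$.

**Lemma 1.** *If $f$ takes values in $[0,c]$, then for all $\eta,\eta'\ge0$,*

$$\xi_P(\eta,f)-\xi_P(\eta',f)\le\frac{c^2}8(\eta'-\eta)_+.$$

*Proof.* Let $\psi(u)=\log\mathbb E_P[e^{-uf}]$. Differentiating twice shows that $\psi''(u)$ is the variance of $f$ under the probability measure proportional to $e^{-uf}P$. Since $|f-c/2|\le c/2$, it lies in $[0,c^2/4]$. As $\psi(0)=0$,

$$\xi_P(\eta,f)=-\int_0^1\psi'(u\eta)\,du,\qquad\text{so}\qquad\partial_\eta\xi_P(\eta,f)=-\int_0^1u\,\psi''(u\eta)\,du\in\Big[-\frac{c^2}8,\,0\Big].\qquad\square$$

**Lemma 2.** *Let $\delta_\tau=\xi(\eta_\tau,L^{(\tau)})-\xi(\eta_{\tau+1},L^{(\tau)})$. For any nonnegative rates,*

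$$\sum_{\tau=1}^t\mathbb E_{x^{(\tau)}}[\ell^{(\tau)}]\le\xi(\eta_t,L^{(t)})+\frac{M^2}8\sum_{\tau=1}^t\eta_\tau+\sum_{\tau=1}^{t-1}\delta_\tau,\qquad\delta_\tau\le\frac{M^2}8\tau^2(\eta_{\tau+1}-\eta_\tau)_+.$$

*Proof.* Lemma 1 with rates $0$ and $\eta_\tau$, followed by (1), gives

$$\mathbb E_{x^{(\tau)}}[\ell^{(\tau)}]-\frac{M^2}8\eta_\tau\le\xi_{x^{(\tau)}}(\eta_\tau,\ell^{(\tau)})=\xi(\eta_\tau,L^{(\tau)})-\xi(\eta_\tau,L^{(\tau-1)}).$$

The equality also holds when $\eta_\tau=0$, since then $x^{(\tau)}=\mu$. Summing over $\tau$ gives the first claim. The second is Lemma 1 with $c=\tau M$. $\square$

## 3. Regret on Uniformly Fat Sets

From now on, $S$ is $v$-uniformly fat.

### 3.1. Regret with Arbitrary Rates

**Theorem 1.** *For any nonnegative rates with $\eta_t>0$,*

$$R^{(t)}\le\frac{M^2}8\left(\sum_{\tau=1}^t\eta_\tau+\sum_{\tau=1}^{t-1}\tau^2(\eta_{\tau+1}-\eta_\tau)_+\right)+\mathrm LD(S)+\frac{\log(t^n/v)}{\eta_t}.\tag{4}$$

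*Proof.* Let $s^\star$ minimize $L^{(t)}$, and take a convex $K\subseteq S$ with $s^\star\in K$ and $\mu(K)\ge v$. The set $A=s^\star+(K-s^\star)/t$ lies in $K$ and has $\mu(A)\ge vt^{-n}$. Since $L^{(t)}$ is $t\mathrm L$-Lipschitz, it is at most $L^{(t)}(s^\star)+\mathrm LD(S)$ on $A$. Restricting the integral that defines $\xi$ to $A$ gives, for every $\eta>0$,

$$\xi(\eta,L^{(t)})-\min_SL^{(t)}\le\mathrm LD(S)+\frac{\log(t^n/v)}\eta.\tag{5}$$

Take $\eta=\eta_t$ and apply Lemma 2. $\square$

This completes the analysis of the algorithm, and it remains to substitute the rates. For non-increasing rates, the second sum in (4) vanishes. Constant rates then give Corollaries 2 and 3 of Krichene et al. The next statement assumes exactly the properties of the rates that their proof of (3) uses.

**Corollary 1.** *Let $\alpha\in[0,1)$ and $t\ge2$. Suppose that $\eta_1\ge\dots\ge\eta_t$ and that $\eta_\tau\le\theta\tau^{-\alpha}\sqrt{\log t}$ for $\tau\le t$, with equality at $\tau=t$. Then (3) holds.*

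*Proof.* Use $\sum_{\tau=1}^t\tau^{-\alpha}\le t^{1-\alpha}/(1-\alpha)$ in (4). $\square$

### 3.2. Regret with the Published Rates

**Theorem 2.** *Run the Hedge algorithm with the rates (2).*

1. *If $\alpha\in[1/3,1)$, then (3) holds for every $t\ge2$.*
2. *For every $\alpha\in[0,1)$, (3) holds for all $t\ge t_0$. The threshold $t_0$ depends only on $\alpha$ if $\alpha>0$, and only on $\theta M$ if $\alpha=0$.*

*In particular, $R^{(t)}/t=O\big(t^{-\min(\alpha,1-\alpha)}\sqrt{\log t}\big)$ for every $\alpha\in[0,1)$.*

*Proof.* If $\alpha=0$, then $R^{(t)}/t\le M\le B_t$ once $\theta M\sqrt{\log t}\ge8$.

For $\alpha>0$, put $a_\tau=\tau^{-\alpha}\sqrt{\log\tau}$ and $C_\alpha=\sum_{\tau\ge1}\tau^2(a_{\tau+1}-a_\tau)_+$. This sum is finite because $a_\tau$ decreases for $\tau\ge e^{1/(2\alpha)}$. Since $a_1=0$,

$$\sum_{\tau=1}^ta_\tau\le\sqrt{\log t}\int_1^tu^{-\alpha}\,du=\frac{ta_t-\sqrt{\log t}}{1-\alpha}.\tag{6}$$

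Hence (4) implies (3) whenever $(1-\alpha)C_\alpha\le\sqrt{\log t}$. This proves the second claim.

For the first claim, note that

$$(a_{\tau+1}-a_\tau)_+=\tau^{-\alpha}\Big((1+1/\tau)^{-\alpha}\sqrt{\log(\tau+1)}-\sqrt{\log\tau}\Big)_+$$

is non-increasing in $\alpha$. It therefore suffices to check the condition at $\alpha=1/3$ and $t=2$. Only $\tau\le4$ contributes to $C_{1/3}$, and $a_2,\dots,a_5$ round to $0.661,\ 0.727,\ 0.742,\ 0.742$. Thus

$$\tfrac23C_{1/3}\le\tfrac23\,(0.662+4\cdot0.067+9\cdot0.016+16\cdot0.001)<0.73<\sqrt{\log2}.\qquad\square$$

Convex sets are the case $v=1$.

## 4. Learning with a Small Exponent

When $\alpha$ is small, the rates (2) increase for a long time. The learner may then pay for finding a small good region at an early, low rate, whereas (3) charges for it at the final, higher rate.

**Proposition 1.** *For every $\alpha\in[0,1/50]$, there is an instance with the rates (2) in which (3) fails.*

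*Proof.* Let $v=e^{-400}$ and $S=[0,v]\cup[1+v,2]$. This set has length $1$ and diameter $2$, and is $v$-uniformly fat. In every round, let the loss be $0$ on the first interval and $1$ on the second, so that $n=M=\mathrm L=1$. Put $N=20^4=400^2$ and $t=20^5$, and choose $\theta$ so that $\eta_N=1/400$.

The rates increase up to time $N$, since $N<e^{25}$. For $\tau\le N$, the probability of playing in $[0,v]$ is therefore

$$\frac v{v+(1-v)e^{-\eta_\tau(\tau-1)}}\le v\,e^{(\tau-1)/400}=e^{-(N-\tau+1)/400}.$$

These probabilities sum to at most $\sum_{j\ge1}e^{-j/400}\le400$. The best action has zero loss, so $R^{(t)}\ge N-400=159600$.

On the other hand, $400\eta_t=20^{-\alpha}\sqrt{5/4}\in[1.05,1.12]$ and $\log t<15$. Hence

$$tB_t=\frac{t\eta_t}{8(1-\alpha)}+2+\frac{\log t+400}{\eta_t}\le1143+2+158096<159600.\qquad\square$$

The failure is limited to a constant factor.

**Proposition 2.** *With the rates (2), $R^{(t)}/t\le2B_t$ for every $\alpha\in[0,1)$ and every $t\ge2$.*

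*Proof.* By Theorem 2, we may assume $\alpha\le1/3$. Write $tB_t=U+V$, where

$$U=\frac{M^2t\eta_t}{8(1-\alpha)},\qquad V=\mathrm LD(S)+\frac{\log(t^n/v)}{\eta_t}.$$

By Lemma 2, (5) and (6), it suffices to show that $\sum_{\tau<t}\delta_\tau\le U+V$. Let $w_\tau=\sqrt{\log\tau}$.

For $\tau<t^{2/5}$, the assumption $\alpha\le1/3$ gives $\tau^{2-\alpha}\le t^{1-\alpha}$. By Lemma 2,

$$\delta_\tau\le\frac{M^2\theta}8\tau^{2-\alpha}(w_{\tau+1}-w_\tau)\le\frac{M^2\theta}8t^{1-\alpha}(w_{\tau+1}-w_\tau).$$

These terms sum to at most $U$.

For $t^{2/5}\le\tau<t$, let $g(\eta)=\xi(\eta,L^{(\tau)})-\min_SL^{(\tau)}\ge0$. Since $\eta_\tau\ge\sqrt{2/5}\,\eta_t$, inequality (5) at time $\tau$ gives $g(\eta_\tau)\le\sqrt{5/2}\,V$. Moreover,

$$\eta\,g(\eta)=-\log\mathbb E_\mu\big[e^{-\eta(L^{(\tau)}-\min_SL^{(\tau)})}\big]$$

is non-decreasing in $\eta$. If $\eta_{\tau+1}>\eta_\tau$, it follows, using $1-1/z\le\log z$, that

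$$\delta_\tau=g(\eta_\tau)-g(\eta_{\tau+1})\le\Big(1-\frac{\eta_\tau}{\eta_{\tau+1}}\Big)g(\eta_\tau)\le\sqrt{5/2}\;V\log\frac{w_{\tau+1}}{w_\tau}.$$

Otherwise $\delta_\tau\le0$, and the last bound still holds. These terms sum to at most $\sqrt{5/2}\,V\log\sqrt{5/2}<V$. $\square$

## 5. Concluding Remarks

The regret bound on uniformly fat sets follows from one variance estimate, a telescoping sum and a homothety. For non-increasing rates, the saving over the Hoeffding–Jensen proof is the Jensen step, since Lemma 1 takes no more work than Hoeffding's lemma alone. The same lemma covers increasing rates, which the published schedule requires.

For that schedule, (3) holds as printed when $\alpha\ge1/3$, including the optimal exponent $1/2$. For every $\alpha$, it holds at all large times, and within a factor of two at all times. It can fail when $\alpha\le1/50$. We have not determined which exponents in $(1/50,1/3)$ admit the factor one at all times.
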